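# The Holevo Bound Without the IID Assumption

Claude

*Autonomous unpublished manuscript*

#### Abstract

Fawzi, Kueng, Markham and Oufkir judge a learner that faces an arbitrarily entangled source by comparing its prediction with the state of a held-out system, conditioned on the learner's output. We ask how precise such a prediction can be. For every twice continuously differentiable property in fixed finite dimension, with collective measurements allowed, we find the exact constant in the optimal $1/N$ decay of the mean squared error. It is the value of a game between two covariance matrices, and it lies between one and four times the Holevo bound of the i.i.d. theory. The factor is four for scalar properties and one for maximally incompatible ones. Noncommutativity raises the Holevo bound above its commuting value, but it pushes the new constant below its own. For tomography in Hilbert–Schmidt norm, the minimax error is $(4d-4/d+o(1))/N$, and the easiest and hardest states of the i.i.d. theory trade places.

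## 1 Introduction

For independent and identically distributed (i.i.d.) copies of a quantum state, the limit of precision is well understood. Under regularity conditions, the best mean squared error from $N$ copies is asymptotically $\mathcal H/N$, where $\mathcal H$ is the Holevo bound [2–6].

Fawzi, Kueng, Markham and Oufkir [1] gave learning a meaning when nothing is assumed about the source. The $N$ systems are secretly shuffled, one is set aside, and the learner measures the others. Its prediction must describe the remaining system *given what the learner has announced*. They showed that i.i.d. algorithms can be converted to this setting with polynomial overhead.

Their definition has an effect that is absent from ordinary estimation: announcing a prediction changes the state to be predicted. A very accurate summary of the training data can reveal a great deal about the missing system and thereby become wrong. What, then, replaces the Holevo bound?

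We answer this for smooth properties in fixed dimension, with a formula, one sequence of learners attaining it at every state, and a matching lower bound (Theorem 2.1). We then compare the formula with the Holevo bound (Theorem 2.2 and Proposition 2.3) and evaluate it for tomography (Proposition 2.4).

## 2 Results

We first define the error and state the precision limit. We then discuss what independence is worth and apply the results to tomography.

### 2.1 Evaluating the precision of a learner

Fix $A=\mathbb C^d$. A *source* is a permutation-invariant state $\rho$ on $A_1\cdots A_N$. Any state becomes a source after a random permutation that is hidden from the learner. A *learner* $\mathcal B$ is a measurement on $A_1\cdots A_{N-1}$ that returns a prediction $p\in\mathbb R^m$ and optional calibration data $c$. We write $\rho_{c,p}$ for the conditional state of the test system $A_N$.

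A *property* is an $\mathbb R^m$-valued function $f$ that is $C^2$ on a neighbourhood of the state space. Examples are lists of expectation values, the purity, and the density matrix itself. We use the setting of [1], with the mean squared error in place of a failure probability:

$$
\operatorname{err}(\mathcal B,\rho)=\mathbb E\,|p-f(\rho_{c,p})|^2 .
$$

Here $|\cdot|$ is the Euclidean norm. Constant weight matrices can be absorbed into $f$.

A classical example shows the difficulty. Let the source be a random arrangement of $N/2$ zeros and $N/2$ ones. The mean of the training bits determines the test bit, so using it as the prediction gives error at least $1/4$ for every even $N$.

Discarding data repairs this. Let $y_1,\dots,y_N$ be the outcomes of measuring an observable $O$ on every system, and let $p$ be the mean of the first half. Then $\operatorname{Tr}[O\rho_p]$ is the conditional expectation of the mean of the second half. Jensen's inequality bounds the error by $\frac4N(\mathbb Ey_1^2-\mathbb Ey_1y_2)$. We will see that this factor four is optimal for one observable, but can be improved for several noncommuting ones.

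### 2.2 The precision limit

Given a state $\sigma$, let $O_j$ be the gradient of $f_j$ at $\sigma$, shifted by a multiple of the identity so that $\operatorname{Tr}[\sigma O_j]=0$. Define a real symmetric matrix $V$ and a real antisymmetric matrix $\Omega$ by

$$
\operatorname{Tr}[\sigma O_jO_k]=V_{jk}+i\Omega_{jk}.
$$

Put $v=\operatorname{Tr}V$ and $\omega=\|\Omega\|_1$. Since $V\ge\pm i\Omega$, we have $\omega\le v$. The Holevo bound for the model of all states is $\mathcal H(\sigma)=v+\omega$. Its replacement is

$$
\boxed{\ \mathcal R(\sigma)=\inf_{S>i\Omega}\ \sup_{W>i\Omega}\ \operatorname{Tr}\big[(V+S)(W+S)^{-1}(V+S)\big]\ }\tag{1}
$$

where $S$ and $W$ range over real symmetric $m\times m$ matrices.

The matrix $S$ is the covariance of the learner's noise, and $W$ is the covariance of the source's collective fluctuations. Both obey the same uncertainty relation. An i.i.d. source has $W=V$. The expression then becomes $\operatorname{Tr}[V+S]$, whose infimum is $\mathcal H$.

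We say that sources $\rho_N$ *tend to* $\sigma$ if $\rho_N^{A_1A_2}\to\sigma\otimes\sigma$, at any rate. Fix a purification $u$ of $\sigma$. A source has *at most $K$ defects* if it has a symmetric purification in the span of product vectors with at least $N-K$ factors equal to $u$. For fixed $K$, such sources tend to $\sigma$.

**Theorem 2.1 (Precision limit in the non-i.i.d. setting).** Fix $d$ and a property $f$.

1. There are learners $\mathcal B_N$, depending only on $f$, such that for every state $\sigma$ and all sources $\rho_N$ tending to $\sigma$,
$$\limsup_{N\to\infty}N\operatorname{err}(\mathcal B_N,\rho_N)\le\mathcal R(\sigma).$$
2. For every $\sigma$ and $r<\mathcal R(\sigma)$ there is a $K$ with the following property. For all $N\ge K$, every learner has $N\operatorname{err}>r$ on some source with at most $K$ defects.
3. Over all learners and all sources,
$$\lim_{N\to\infty}N\inf_{\mathcal B}\sup_\rho\operatorname{err}(\mathcal B,\rho)=\max_\sigma\mathcal R(\sigma).$$

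No assumption is made on the rank or spectrum of $\sigma$. The learners use collective measurements and return a rough state estimate as calibration. For affine $f$ the calibration can be dropped, by Jensen's inequality. The lower bound permits arbitrary calibration data.

By Markov's inequality, for fixed $d,f,\delta$ and $\varepsilon\to0$, a total of $(\max\mathcal R+o(1))/(\delta\varepsilon^2)$ systems suffices for accuracy $\varepsilon$ with failure probability $\delta$ in the sense of [1].

### 2.3 What independence is worth

Define

$$
\varphi(v,\omega)=\inf_{s>\omega}\frac{(v+s)^2}{\omega+s}=
\begin{cases}4(v-\omega),&3\omega\le v,\\[2pt] (v+\omega)^2/(2\omega),&3\omega>v.\end{cases}
$$

**Theorem 2.2 (Comparison with the Holevo bound).** For every property and every state,

$$
v\le\mathcal H\le2v\le\varphi(v,\omega)\le\mathcal R\le2v+2\sqrt{v^2-\omega^2}\le4v. \tag{2}
$$

Each of the two bounds adjacent to $\mathcal R$ is attained for every value of $\omega/v$. If $v>0$, then $1\le\mathcal R/\mathcal H\le4$, with ratio four exactly when $\omega=0$ and ratio one exactly when $\omega=v$.

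If $V$ and $\Omega$ commute, and $(v_i,\omega_i)_{i\le m}$ are the joint eigenvalues of $V$ and $|\Omega|$, then

$$
\mathcal R=\sum_i\varphi(v_i,\omega_i). \tag{3}
$$

For example, take the two Pauli observables $\mathsf X,\mathsf Y$ at $\sigma=(I+t\mathsf Z)/2$. Here $V=I$ and $|\Omega|=tI$, so

$$
\mathcal H=2(1+t),\qquad
\mathcal R=\begin{cases}8(1-t),&0\le t\le1/3,\\ (1+t)^2/t,&1/3\le t\le1.\end{cases}
$$

As incompatibility grows, $\mathcal H$ rises from 2 to 4, while $\mathcal R$ *falls* from 8 to 4. The learner needs noise in any case to conceal the test system, and the uncertainty relation now also prevents the source from suppressing all its fluctuations.

For a scalar property, no learner is optimal in both settings.

**Proposition 2.3 (Efficient estimators lose the $1/N$ rate).** Let $m=1$, suppose $v>0$ at $\sigma$, and let $0\le s\le1$. Suppose that $\limsup N\operatorname{err}(\mathcal B_N,\sigma_N^{\otimes N})\le(1+s)v$ whenever $\sigma_N\to\sigma$. Then

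$$
\liminf_{N\to\infty}N\sup_\rho\operatorname{err}(\mathcal B_N,\rho)\ge\frac{(1+s)^2}{s}\,v,
$$

where the right side is infinite for $s=0$.

### 2.4 Application: state tomography

**Proposition 2.4 (Tomography in Hilbert–Schmidt norm).** Let $f(\sigma)=\sigma$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\sigma$. Then

$$
\mathcal R(\sigma)=4(1-\operatorname{Tr}\sigma^2)
+\sum_{\substack{a<b\\ \lambda_a\le2\lambda_b}}8\lambda_b
+\sum_{\substack{a<b\\ \lambda_a>2\lambda_b}}\frac{2\lambda_a^2}{\lambda_a-\lambda_b}.
$$

The extreme values over all states are as follows.

| | maximally mixed state | pure states |
|---|---|---|
| $\mathcal H$ (i.i.d.) | $d-1/d$ (minimum) | $2(d-1)$ (maximum) |
| $\mathcal R$ (non-i.i.d.) | $4(d-1/d)$ (maximum) | $2(d-1)$ (minimum) |

The formula changes when a ratio of eigenvalues crosses two. Above this threshold, the minimal noise required to measure the corresponding coherence already conceals the test system well enough. Below it, the learner should add more.

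## 3 Discussion

### 3.1 Related work

**Learning without independence.** Our setting is that of [1], which builds on Christandl and Renner [7]. The reductions of [1] hold for finite $N$ and cover nonsmooth tasks. Applied to estimation, they need a number of systems scaling as $\varepsilon^{-6}$ or worse. Zambrano [8] obtains i.i.d.-like rates for a different target, the time average of the prepared states; see also [9] on certification. The half-sample argument above is a standard sampling argument in the spirit of [10]. The $1/N$ rate is therefore expected. To our knowledge, the exact constant and the separation from the Holevo bound are new.

**The Holevo bound.** Attainability for i.i.d. states was established through local asymptotic normality [3–5]. The inequality $\mathcal H\le2v$ is known; see [11]. The closest protocol to ours is Zhou's [6], which attains $\mathcal H$ by random purification [12, 13], rough tomography, and a locally optimal measurement. We borrow this architecture. The choice of noise and the analysis differ, because our sources need not be asymptotically Gaussian and our target depends on the outcome.

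**Almost-i.i.d. states.** States with few defects come from Renner's exponential de Finetti theorem [14]. Mazzola, Sutter and Renner [15] show that $o(N)$ defects do not change conditional entropy rates. Theorem 2.1 shows that a bounded number of defects can change the leading constant of prediction.

**Tools.** We use the Holstein–Primakoff representation [16] and the covariant pure-state measurement [17, 18]. Lemma 4.2 combines a quantum form of Tweedie's formula [19] with the right-logarithmic-derivative bound of Yuen and Lax [20]. The averaging in Section 4.4 is a Hunt–Stein argument; see [2].

### 3.2 Future directions

Our results are asymptotic in fixed dimension, and we have not bounded how large $N$ must be. We have also not determined the sharp constant for a prescribed failure probability. It would be interesting to find the analogue of (1) for single-copy learners or for separable sources.

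## 4 Methods

Section 4.1 collects notation. Sections 4.2 and 4.3 construct the learner, Section 4.4 proves the lower bounds, and Section 4.5 evaluates (1). Constants $C$ may depend on $d$ and $f$.

### 4.1 Notation and preliminaries

**The matrix game.** For real symmetric $S$, the conditions $S\ge i\Omega$ and $S\ge-i\Omega$ are equivalent by conjugation. They imply $S\ge0$ and $\operatorname{Tr}S\ge\|\Omega\|_1$. For such $S$, let $\Phi(S)$ be the supremum in (1), and put

$$T=V+S,\qquad Z=S-i\Omega.$$

Completing the square gives

$$
\Phi(S)=\sup_{W>i\Omega}\ \sup_{B\in\mathbb R^{m\times m}}
\Big\{2\operatorname{Tr}[BT]-\operatorname{Tr}[B(W+S)B^{\mathsf T}]\Big\}. \tag{4}
$$

**Lemma 4.1.** We have $\mathcal R\le\Phi(S)$ for every $S\ge i\Omega$. If $Z>0$, then

$$
\Phi(S)=\max\{\operatorname{Tr}[TJT]:J\text{ real symmetric},\ 0\le J\le Z^{-1}\}. \tag{5}
$$

This expression is continuous in $(V,\Omega,S)$, and $\mathcal R$ is upper semicontinuous in $\sigma$.

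*Proof.* Since $2\operatorname{Tr}B-\operatorname{Tr}BB^{\mathsf T}\le m$, equation (4) gives $\Phi(S+\eta I)\le\Phi(S)+m\eta$. Letting $\eta\downarrow0$ proves the first claim.

The substitution $J=(W+S)^{-1}$ turns $W>-i\Omega$ into $0<J<Z^{-1}$, and taking the closure gives (5). A small perturbation of $Z$ lies between $(1-\eta)Z$ and $(1+\eta)Z$, which gives continuity. Finally, $\mathcal R$ is an infimum of functions that are continuous on open sets of states. ∎

**Fock space.** Let $A'\cong A$, and let $u\in A\otimes A'$ purify $\sigma$. Let $\mathcal F$ be the bosonic Fock space over $u^\perp$, with vacuum $|0\rangle$, number operator $\hat n$ and annihilation operators $a(\cdot)$. Since $O_ju\perp u$, we can set

$$
a_j=a(O_ju),\qquad X_j=a_j+a_j^\dagger,\qquad\text{so that}\quad [a_j,a_k^\dagger]=V_{jk}+i\Omega_{jk}.
$$

Choose an orthonormal basis $(e_\alpha)$ of $u^\perp$. Occupation numbers identify $\operatorname{Sym}^N(A\otimes A')$ with $\mathcal F_{\le N}=\{\hat n\le N\}$. Unit vectors in $\mathcal F_{\le K}$ give the sources with at most $K$ defects.

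Separating the last site of an occupation-number state gives

$$
\psi=\psi_0\otimes u+N^{-1/2}\sum_\alpha\psi_\alpha\otimes e_\alpha,
\qquad \psi_0=(1-\hat n/N)^{1/2}\psi,\quad\psi_\alpha=a(e_\alpha)\psi .
$$

For an effect $E$ on the first $N-1$ sites, put $h_E=\sum_\alpha\langle\psi_\alpha,E\psi_\alpha\rangle$. Then

$$
\begin{aligned}
\langle\psi,(E\otimes I)\psi\rangle&=\langle\psi_0,E\psi_0\rangle+h_E/N,\\
\sqrt N\langle\psi,(E\otimes O_j)\psi\rangle&=2\operatorname{Re}\langle\psi_0,Ea_j\psi\rangle+O(h_E/\sqrt N).
\end{aligned}\tag{6}
$$

Given a measurement outcome, let $\tau$ be the state of $A_N$, and let $\pi$ be the conditional probability of finding $A_NA_N'$ in $u^\perp$. The Fuchs–van de Graaf inequality and Taylor's theorem give, for a constant $C_f$,

$$
\mathbb E\pi=\frac{\langle\hat n\rangle}{N},\qquad
\|\tau-\sigma\|_1^2\le4\pi,\qquad
|f(\tau)-f(\sigma)-\operatorname{Tr}[O\tau]|\le C_f\|\tau-\sigma\|_1^2. \tag{7}
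$$

Here $O=(O_1,\dots,O_m)$. The last inequality holds for all pairs of states.

### 4.2 Gaussian measurements on arbitrary inputs

Fix $S$ with $Z>0$. Add $m$ auxiliary modes in the vacuum, with annihilation operators satisfying $[b_j,b_k^\dagger]=Z_{jk}$. Then $[a_j+b_j,a_k^\dagger+b_k^\dagger]=T_{jk}$ is real, so the quadratures

$$P_j=X_j+b_j+b_j^\dagger$$

commute. Their joint measurement defines a POVM $\mathcal G_{u,S}$ on $\mathcal F$ with outcome $z\in\mathbb R^m$.

In the Schrödinger representation of these quadratures, vectors are Hilbert-space-valued functions of $z$, and

$$P_j=z_j,\qquad a_j+b_j=\tfrac12z_j+(T\nabla)_j .$$

For a finite-particle vector $\xi\in\mathcal F$, write $\xi(z)$ for the function representing $\xi\otimes|0\rangle$. It is a polynomial times a Gaussian. The outcome density is $q_\xi(z)=\|\xi(z)\|^2$, with Fourier transform

$$
\int e^{it\cdot z}q_\xi(z)\,dz=\langle\xi,e^{it\cdot X}\xi\rangle\,e^{-t^{\mathsf T}St/2}. \tag{8}
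$$

If $Z\ge2\gamma I$ with $\gamma>0$, then (8) shows that $q_\xi$ is the corresponding density for $S-\gamma I$ convolved with a Gaussian of covariance $\gamma I$. In particular, $q_\xi>0$ for $\xi\ne0$.

**Lemma 4.2.** For every nonzero finite-particle $\xi$, writing $q=q_\xi$,

$$
2\operatorname{Re}\langle\xi(z),(a_j\xi)(z)\rangle=z_jq+(T\nabla q)_j,
\qquad
\int\frac{|T\nabla q|^2}{q}\le\Phi(S)\|\xi\|^2 .
$$

*Proof.* The identity follows from the formula for $a_j+b_j$, because $b_j$ annihilates $\Xi=\xi\otimes|0\rangle$.

For the inequality, normalize $\xi$. Take $w\in\mathbb C^m$ and a complex $g\in C_c^\infty(\mathbb R^m)$, and put $b_w^\dagger=\sum_jw_jb_j^\dagger$. We have $[P_k,b_w^\dagger]=(Zw)_k$. Since the auxiliary modes are in the vacuum,

$$
\langle\Xi,g(P)b_w^\dagger\Xi\rangle
=\langle\Xi,[g(P),b_w^\dagger]\Xi\rangle
=\int q\,(Zw)\cdot\nabla g
=-\int g\,(Zw)\cdot\nabla q .
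$$

By Cauchy–Schwarz, the squared modulus of the left side is at most $(w^\dagger Zw)\int|g|^2q$. Optimizing over $g$ gives

$$\int|(Zw)\cdot\nabla q|^2/q\le w^\dagger Zw .$$

Thus the Fisher information matrix $J=\int\nabla q\nabla q^{\mathsf T}/q$ satisfies $ZJZ\le Z$, or $J\le Z^{-1}$. Now apply (5). ∎

To treat nonlinear properties we use a convex upper bound on the loss. For a state $c$ with centred gradients $O(c)$, put

$$
\ell(c,p,\tau)=\big(|p-f(c)-\operatorname{Tr}[O(c)\tau]|+C_f\|\tau-c\|_1^2\big)^2 .
$$

This is convex in $\tau$, and it dominates $|p-f(\tau)|^2$ by (7).

**Lemma 4.3.** Suppose $2\gamma I\le Z\le\gamma^{-1}I$. Apply $\mathcal G_{u,S}$ to the first $L-1$ sites of a unit vector $\psi\in\operatorname{Sym}^L(A\otimes A')$. Let $p=f(\sigma)+z/\sqrt L$, and let $\tau_z$ be the conditional state of $A_L$. Then

$$L\,\mathbb E\,\ell(\sigma,p,\tau_z)\le C_\gamma(1+\langle\hat n\rangle).$$

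Moreover, for fixed $\gamma$ and $K$, as $L\to\infty$,

$$L\,\mathbb E\,\ell(\sigma,p,\tau_z)\le\Phi(S)+o(1),$$

uniformly over $u$, $S$ and all $\psi$ with $\langle\hat n^2\rangle\le K$.

*Proof.* Constants in this proof may depend on $\gamma$. Put $q=q_{\psi_0}$ and $h=\sum_\alpha q_{\psi_\alpha}$. Since $\int|z|^2q_\xi\le C\langle\xi,(\hat n+1)\xi\rangle$, we have

$$
\int h=\langle\hat n\rangle,\qquad\int|z|^2h\le C\langle\hat n^2\rangle . \tag{9}
$$

By (6), the outcome density is $\mu=q+h/L$, and $\mu\pi=h/L$. Equation (6) and Lemma 4.2 give

$$
\mu\big(\sqrt L\operatorname{Tr}[O_j\tau_z]-z_j\big)
=(T\nabla q)_j+2\operatorname{Re}\langle\psi_0(z),(a_j(\psi-\psi_0))(z)\rangle-\frac{z_jh}{L}+O\Big(\frac h{\sqrt L}\Big).
$$

We bound the four terms in $L^2(dz/\mu)$, summing over $j$.

- The first has squared norm at most $\Phi(S)$, by Lemma 4.2 and $\mu\ge q$.
- The second has squared norm at most $4\sum_j\|a_j(\psi-\psi_0)\|^2\le C\langle\hat n^3\rangle/L^2\le C\langle\hat n^2\rangle/L$. Here we used $1-\sqrt{1-t}\le t$ and $\hat n\le L$.
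- The third has squared norm at most $C\langle\hat n^2\rangle/L$, by (9) and $\mu\ge h/L$.
- The fourth has squared norm at most $C\Delta$, where $\Delta=\int h^2/(Lq+h)$.

The Taylor term in $\ell$ has the same form as the fourth term, because $\mu\sqrt L\|\tau_z-\sigma\|_1^2\le4h/\sqrt L$. Minkowski's inequality yields

$$
\sqrt{L\,\mathbb E\ell}\le\sqrt{\Phi(S)}+C\sqrt{\langle\hat n^2\rangle/L}+C\sqrt\Delta .
$$

Both $\Delta$ and $\langle\hat n^2\rangle/L$ are at most $\langle\hat n\rangle$, and $\Phi(S)\le C$. This proves the first claim.

Now let $\langle\hat n^2\rangle\le K$ and $L\ge2K$. By (8), $q$ is a Gaussian convolution of a positive measure with mass at least $1/2$ and second moment at most $C(K+1)$. Hence, for each radius $\Lambda$, we have $q\ge\kappa>0$ on $\{|z|\le\Lambda\}$, where $\kappa$ does not depend on $L,u,S,\psi$. The same convolution gives $h\le CK$ everywhere. Splitting the integral at $|z|=\Lambda$ and using (9),

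$$\Delta\le\frac{CK^2}{L\kappa}+\frac{CK}{\Lambda^2}.$$

Let $L\to\infty$ and then $\Lambda\to\infty$. ∎

### 4.3 An optimal learner

A source $\rho$ has a purification $\Psi\in\operatorname{Sym}^N(A\otimes A')$, namely the vectorization of $\sqrt\rho$. The next lemma lets the learner act as if it held the purifying systems.

**Lemma 4.4.** For every POVM $M$ on $\operatorname{Sym}^{N-1}(A\otimes A')$ there is a learner with the following property. On every source, the joint state of its outcome and $A_N$ is the one obtained by applying $M$ to $(I\otimes U)^{\otimes N}\Psi$, with $U$ Haar random on $A'$.

*Proof.* Schur–Weyl duality gives

$$
A^{\otimes(N-1)}=\bigoplus_\lambda\mathcal V_\lambda\otimes[\lambda],\qquad
\operatorname{Sym}^{N-1}(A\otimes A')=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal V'_\lambda,
$$

where the $\mathcal V'_\lambda$ are inequivalent irreducible representations of the unitary group of $A'$. By Schur's lemma, averaging $M$ over this group gives effects $\bigoplus_\lambda M_\lambda\otimes I$. These are the restrictions to the symmetric subspace of the effects $\bigoplus_\lambda M_\lambda\otimes I_{[\lambda]}$, which act on $A^{\otimes(N-1)}$ alone. The unitary on $A_N'$ has no effect because that system is traced out. ∎

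Fix $\eta\in(0,1)$ and a continuous function $\beta>\mathcal R$ on the state space. By Lemma 4.1 and compactness, there is a measurable choice $c\mapsto S(c)$ taking finitely many values, and a $\gamma>0$, such that at every state $c$,

$$2\gamma I\le Z\le\gamma^{-1}I,\qquad\Phi(S(c))\le\beta(c).$$

Write $d_k=\dim\operatorname{Sym}^k(A\otimes A')$.

> **Algorithm 1** (implemented through Lemma 4.4)
>
> 1. Put $k=\lceil\eta N\rceil$ and $L=N-k$.
> 2. Measure $k$ purified training systems with the POVM $d_k|u\rangle\langle u|^{\otimes k}du$. Set $c=\operatorname{Tr}_{A'}|u\rangle\langle u|$.
> 3. Measure the other $L-1$ training systems with $\mathcal G_{u,S(c)}$, obtaining $z$.
> 4. Return the calibration $c$ and the prediction $p=f(c)+z/\sqrt L$.

*Proof of the upper bounds in Theorem 2.1.* Given $U$ and $u$, the remaining $L$ sites are in a symmetric pure state. We view it in the Fock space over $u^\perp$. On average, $j$ specified remaining sites are all found in $u$ with probability $d_k/d_{k+j}$, whatever the source. Therefore

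$$
\mathbb E\langle\hat n\rangle=L\frac{d^2-1}{k+d^2}\le\frac{d^2}{\eta},\qquad
\mathbb E\langle\hat n(\hat n-1)\rangle=\frac{L(L-1)d^2(d^2-1)}{(k+d^2)(k+d^2+1)}\le\frac{d^4}{\eta^2}. \tag{10}
$$

Since $\ell$ is convex and dominates the loss, the error is at most $\mathbb E\ell$ with the test state conditioned on all of $(U,u,z)$.

On the event $\langle\hat n^2\rangle\le K$ we use the second bound of Lemma 4.3. By the first bound, the complementary event contributes at most $2C_\gamma\mathbb E\langle\hat n^2\rangle/\sqrt K$ to $L\,\mathbb E\ell$, for $K\ge1$. Letting $N\to\infty$ and then $K\to\infty$ gives, uniformly over all sources,

$$
N\operatorname{err}\le(1-\eta)^{-1}\,\mathbb E\beta(c)+o(1). \tag{11}
$$

Given $U$ and $u$, two remaining sites are both found in $u$ with probability at least $1-2\langle\hat n\rangle/L$. Hence (10) implies

$$\|\mathbb E\,c^{\otimes2}-\rho^{A_1A_2}\|_1\le2\sqrt{2d^2/k}.$$

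The quantity $\mathbb E\|c-\sigma\|_2^2$ is an affine function of $\mathbb E\,c^{\otimes2}$ that vanishes at $\sigma^{\otimes2}$. So $c\to\sigma$ in probability whenever the sources tend to $\sigma$ and $k\to\infty$.

Since $\mathcal R$ is upper semicontinuous, there are continuous functions $\beta_i>\mathcal R$ decreasing pointwise to $\mathcal R$. Run the algorithm with $\beta_i$ and $\eta=1/i$. Let $i=i(N)$ grow slowly enough that $k\to\infty$ and the remainder in (11) still vanishes.

For each fixed $i_0$, sources tending to $\sigma$ then satisfy $\limsup N\operatorname{err}\le\beta_{i_0}(\sigma)$. This proves part 1. Likewise $\limsup N\sup_\rho\operatorname{err}\le\max\beta_{i_0}$, and $\max\beta_{i_0}\downarrow\max\mathcal R$ by compactness. This proves the upper bound in part 3. ∎

### 4.4 Lower bounds for all learners

**Proposition 4.5.** Fix $\sigma$. For each $K$, let $\mathcal B_K$ be a learner for $N_K\ge K$ systems with $N_K\operatorname{err}\le r$ on all sources with at most $K$ defects. Then some real symmetric $S\ge i\Omega$ satisfies $\Phi(S)\le r$.

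Suppose also that $\limsup N_K\operatorname{err}(\mathcal B_K,\sigma_K^{\otimes N_K})\le r_0$ whenever $\sigma_K\to\sigma$. Then $S$ can be chosen to satisfy $\operatorname{Tr}[V+S]\le r_0$ as well.

*Proof.* **Step 1: the limiting problem.** Let $M$ be a POVM on $\mathcal F$ with outcomes in $\mathbb R^m$, and write $M(g)=\int g\,dM$. For a unit vector $\psi$ in the domain $\mathcal D$ of $\hat n^{1/2}$, define

$$
\mu_\psi(dz)=\langle\psi,M(dz)\psi\rangle,\qquad
\nu_{\psi,j}(dz)=2\operatorname{Re}\langle\psi,M(dz)a_j\psi\rangle .
$$

Naimark dilation gives, for bounded $g$,

$$\|M(g)\psi\|^2\le\int|g|^2d\mu_\psi . \tag{12}$$

Consequently $\nu_\psi=y_\psi\mu_\psi$ for a function with $\int|y_\psi|^2d\mu_\psi\le4\sum_j\|a_j\psi\|^2\le C\langle\hat n\rangle$. Set

$$
\mathcal E(M,\psi)=\int|z-y_\psi|^2d\mu_\psi
=\sup_{g\in C_c(\mathbb R^m;\mathbb R^m)}\Big\{\int(2g\cdot z-|g|^2)\,d\mu_\psi-2\int g\cdot d\nu_\psi\Big\}. \tag{13}
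$$

Let $\mathcal K$ be the set of POVMs with $\mathcal E(M,\psi)\le r$ for all unit $\psi\in\mathcal D$. Its members satisfy

$$\int|z|^2d\mu_\psi\le2r+C\langle\hat n\rangle. \tag{14}$$

The positive contractions from $C_0(\mathbb R^m)$ to the bounded operators on $\mathcal F$ form a compact metrizable set under pointwise weak operator convergence. Each expression in braces in (13) is continuous and affine in $M$, and (14) prevents mass from escaping to infinity. Thus $\mathcal K$ is compact and convex.

**Step 2: $\mathcal K$ is nonempty.** For the learner $\mathcal B_K$, write $N=N_K$ and

$$z=\sqrt N\,(p-f(\sigma)),\qquad y=\sqrt N\,(f(\rho_{c,p})-f(\sigma)).$$

Compress the POVM of $z$ to $\operatorname{Sym}^{N-1}(A\otimes A')$. Extend it to a POVM $M_K$ on $\mathcal F$ by returning zero on the orthogonal complement. Pass to a subsequence along which $M_K\to M$.

Fix a finite-particle unit vector $\psi$. For large $K$ we have $\mathbb E|z-y|^2\le r$. By (7),

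$$
\mathbb E|y|^2\le C\langle\hat n\rangle,\qquad
\mathbb E\big|y-\sqrt N\operatorname{Tr}[O\rho_{c,p}]\big|\le C\langle\hat n\rangle/\sqrt N .
$$

By (6), the law of $z$ differs from $\langle\psi,M_K(\cdot)\psi\rangle$ by $o(1)$ in total variation. Its second moments are bounded, so no mass escapes. Such $\psi$ are dense, so $M$ is a POVM.

For $g\in C_c$ we have

$$\mathbb E\big[2g(z)\cdot(z-y)-|g(z)|^2\big]\le r .$$

By (6) and the estimates above, the left side converges to the expression in braces in (13). That expression is continuous in $\psi$ in the graph norm of $\hat n^{1/2}$, so the bound extends to $\mathcal D$. Hence $M\in\mathcal K$.

Under the additional hypothesis, take unit vectors $u_N\propto u+\zeta/\sqrt N$ with $\zeta\perp u$. The vectors $u_N^{\otimes(N-1)}$ converge in $\mathcal F$ to the coherent vector $\psi$ of amplitude $\zeta$. For these i.i.d. sources, $y_j$ is deterministic and tends to $2\operatorname{Re}\langle O_ju,\zeta\rangle=y_{\psi,j}$. Thus $\mathcal E(M,\psi)\le r_0$ for all coherent $\psi$. In this case we add these closed convex constraints to the definition of $\mathcal K$.

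**Step 3: a covariant measurement.** A displacement operator $D$ preserves $\mathcal D$, maps coherent vectors to coherent vectors, and satisfies $D^\dagger a_jD=a_j+\alpha_j$ for some $\alpha\in\mathbb C^m$. Put $\theta=2\operatorname{Re}\alpha$ and

$$M^D(g)=D^\dagger M(g(\cdot-\theta))D.$$

Since $Da_j\psi=(a_j-\alpha_j)D\psi$, passing from $(M,D\psi)$ to $(M^D,\psi)$ subtracts $\theta$ from both $z$ and $y$. Hence $\mathcal E(M^D,\psi)=\mathcal E(M,D\psi)$.

The maps $M\mapsto M^D$ are therefore continuous affine self-maps of $\mathcal K$. They commute, because displacements commute up to a phase. By the Markov–Kakutani theorem, such a family on a nonempty compact convex set has a common fixed point $M$.

For this $M$, the operator $M(e^{it\cdot z})e^{-it\cdot X}$ commutes with every displacement. The displacements act irreducibly on $\mathcal F$, so

$$M(e^{it\cdot z})=\chi(t)\,e^{it\cdot X} \tag{15}$$

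for a scalar function $\chi$. Evaluating on the vacuum and using (14) shows that $\chi$ is $C^2$, with $\chi(0)=1$ and $\chi(-t)=\overline{\chi(t)}$. Write $\nabla\chi(0)=iz_0$ and $S=-\nabla^2\chi(0)$. Both $z_0$ and $S$ are real.

**Step 4: moments.** Let $\psi$ be a centred Gaussian vector with covariance $(W_\psi)_{jk}=\operatorname{Re}\langle X_jX_k\rangle$. Using (15), differentiate the Fourier transforms of $\mu_\psi$ and $\nu_\psi$ at zero. This gives

$$
\int zz^{\mathsf T}d\mu_\psi=W_\psi+S,\qquad
\int z_j\,d\nu_{\psi,k}=\langle X_ja_k+a_k^\dagger X_j\rangle=(W_\psi-V)_{jk}. \tag{16}
$$

For the vacuum, $W_\psi=V$ and $y_\psi=0$. So $\mathcal E(M,|0\rangle)=\operatorname{Tr}[V+S]$, which gives the claim about $r_0$.

Next apply (12) on the vacuum to $g(z)=\sum_jw_j(e^{isz_j}-1)/(is)$, with $w\in\mathbb C^m$, and let $s\to0$. The result is

$$w^\dagger(V+i\Omega)w+|w\cdot z_0|^2\le w^\dagger(V+S)w .$$

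Hence $S\ge i\Omega$.

Finally, integrate $|z-y_\psi|^2\ge2(Bz)\cdot(z-y_\psi)-|Bz|^2$ for a real matrix $B$. By (16),

$$r\ge2\operatorname{Tr}[B(V+S)]-\operatorname{Tr}[B(W_\psi+S)B^{\mathsf T}]. \tag{17}$$

The term $\operatorname{Tr}[BW_\psi B^{\mathsf T}]$ is the expectation of $\sum_j(BX)_j^2$. After an orthogonal rotation, the quadratures $(BX)_j$ consist of mutually commuting pairs with commutators $2i\omega_l$, $\omega_l>0$, and of quadratures that commute with all the others. Put each pair in its oscillator ground state, of energy $2\omega_l$, and squeeze the remaining quadratures.

These centred Gaussian vectors bring the expectation arbitrarily close to $\sum_l2\omega_l=\|B\Omega B^{\mathsf T}\|_1$. This number is at most $\operatorname{Tr}[BWB^{\mathsf T}]$ for every $W>i\Omega$. So (17) holds with any such $W$ in place of $W_\psi$, and (4) gives $\Phi(S)\le r$. ∎

*Proof of the lower bounds in Theorem 2.1.* If part 2 failed for some $r<\mathcal R(\sigma)$, Proposition 4.5 and Lemma 4.1 would give $\mathcal R(\sigma)\le\Phi(S)\le r$, a contradiction. The lower bound in part 3 follows by applying part 2 at a maximizer of $\mathcal R$. ∎

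*Proof of Proposition 2.3.* If the limit inferior is smaller than a finite $r$, Proposition 4.5 applies along a subsequence with $r_0=(1+s)v$. It yields $0\le S\le sv$ with $\Phi(S)\le r$. Here $\Omega=0$, so $\Phi(S)=(v+S)^2/S$. This function is infinite at zero and decreasing on $(0,v]$. Hence $r\ge(1+s)^2v/s$. ∎

### 4.5 Evaluating the bound

*Proof of Theorem 2.2.* **Lower bound.** Let $S>i\Omega$ and $s=\operatorname{Tr}S>\omega$. In (4), take $W=|\Omega|+\eta I$ with $\eta\downarrow0$, and optimize over scalar $B$. This gives $\Phi(S)\ge(v+s)^2/(\omega+s)\ge\varphi(v,\omega)$. The inequality $\varphi\ge2v$ is immediate in both branches of its formula.

**Upper bound.** By Lemma 4.1 we may take $S=V$. Put $\Pi=(I+\operatorname{sgn}(i\Omega))/2\ge0$. Since $\operatorname{sgn}(i\Omega)$ is antisymmetric, $\operatorname{Tr}[\Pi Y]=\frac12\operatorname{Tr}Y$ for real symmetric $Y$. Define two Euclidean seminorms on real matrices by

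$$\|B\|_\pm^2=\operatorname{Tr}[\Pi B(V\pm i\Omega)B^{\mathsf T}].$$

They satisfy $\|B\|_+^2+\|B\|_-^2=\operatorname{Tr}[BVB^{\mathsf T}]$ and $\|I\|_\pm^2=(v\pm\omega)/2$.

Let $t=\max(\|B\|_+,\|B\|_-)$ and $x=\|I\|_++\|I\|_-$. Polarization and Cauchy–Schwarz give $\operatorname{Tr}[BV]\le tx$. The inequalities $W\ge\pm i\Omega$ give $\operatorname{Tr}[B(W+V)B^{\mathsf T}]\ge2t^2$. By (4),

$$\Phi(V)\le\max_t(4tx-2t^2)=2x^2=2v+2\sqrt{v^2-\omega^2}.$$

This proves (2). The two bounds on $\mathcal R$ coincide at $\omega=0$ and at $\omega=v$, with values $4v$ and $2v$. For $0<\omega<v$ we have $\mathcal H<2v\le\mathcal R\le4v<4\mathcal H$. The claims about $\mathcal R/\mathcal H$ follow.

**Commuting matrices.** The real joint eigenspaces of $V$ and $|\Omega|$ are invariant under $\Omega$. Repeat the lower-bound argument with $B$ scalar on each eigenspace. The constraint $S>i\Omega$ passes to each diagonal block, and $\varphi$ is homogeneous of degree one. Therefore $\mathcal R\ge\sum_i\varphi(v_i,\omega_i)$.

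Conversely, take $S$ scalar on each eigenspace, with eigenvalues $s_i>\omega_i$. A matrix $J$ in (5) is real, so $J\le(S\pm i\Omega)^{-1}$ for both signs. In a common complex eigenbasis of $V$, $S$ and $i\Omega$, this gives $J_{ii}\le1/(s_i+\omega_i)$. Hence

$$\Phi(S)\le\sum_i\frac{(v_i+s_i)^2}{s_i+\omega_i}.$$

Optimizing over the $s_i$ proves (3).

**Sharpness.** The Pauli example in Section 2.3 attains the lower bound with $\omega/v=t$. For the upper bound, take $(O_1,O_2)=(\mathsf X,t\mathsf Y)$ at $|0\rangle\langle0|$, with $0\le t\le1$. Then $v=1+t^2$ and $\omega=2t$, so the upper bound equals 4. In (4), choose $B=\operatorname{diag}(b,0)$ and $W=\operatorname{diag}(\eta,2/\eta)$ with $\eta\downarrow0$. Optimizing over $b$ gives $\Phi(S)\ge(1+S_{11})^2/S_{11}\ge4$. ∎

*Proof of Proposition 2.4.* Formula (1) is invariant under orthogonal changes of the coordinates of $f$. We may therefore use the Hermitian basis formed from the matrix units in an eigenbasis of $\sigma$:

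$$E_{aa},\qquad (E_{ab}+E_{ba})/\sqrt2,\qquad i(E_{ba}-E_{ab})/\sqrt2\qquad(a<b).$$

In this basis $V$ and $\Omega$ are block diagonal. The block of the $E_{aa}$ has $\Omega=0$ and $\operatorname{Tr}V=1-\operatorname{Tr}\sigma^2$. Each pair $a<b$ gives a two-dimensional block with $V=\frac12(\lambda_a+\lambda_b)I$ and $|\Omega|=\frac12(\lambda_a-\lambda_b)I$. Thus (3) applies, and the pair contributes $\varphi(\lambda_a+\lambda_b,\lambda_a-\lambda_b)$. This is the stated formula.

The table entries follow by substitution. Since $v=d-\operatorname{Tr}\sigma^2$, inequality (2) gives $2(d-1)\le\mathcal R\le4(d-1/d)$.

For the Holevo bound, $\omega=\sum_{a<b}(\lambda_a-\lambda_b)$ is at least $\frac1d\sum_{a<b}(\lambda_a-\lambda_b)^2=\operatorname{Tr}\sigma^2-1/d$, so $\mathcal H\ge d-1/d$. Also

$$\mathcal H=1-\operatorname{Tr}\sigma^2+2\sum_a(d-a)\lambda_a\le2(d-1)-(1-\lambda_1)^2 .$$

Hence the entries are the claimed extrema. ∎
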